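\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\rr}{\mathrm{r}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theo}{Theorem}
\newtheorem{defi}[theo]{Definition}
\newtheorem{ex}[theo]{Example}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{rem}[theo]{Remark}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\title[The number of irreducible components of numerical semigroups]{Set covering and the number of irreducible components of numerical semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{numerical semigroups, irreducibility, set covering, randomized algorithms}
\subjclass[2020]{20M14, 90C27, 05D40, 11B25}

\begin{document}

\begin{abstract}
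We study the least number $\rr(S)$ of irreducible numerical semigroups whose intersection is a given numerical semigroup $S$. First, we prove that almost every numerical semigroup of genus $g$ satisfies $0.266\,g/\log g\le \rr(S)\le 0.405\,g/\log g$, and we find the asymptotic value of the linear relaxation of the underlying set covering problem. The upper bound comes from a randomized polynomial time algorithm that is within a factor $1.52$ of the optimum on almost every input. Then, we show that the largest value of $\rr(S)$ is $(1/3+o(1))g$ for genus $g$, and $(1/4+o(1))F$ for Frobenius number $F$. Finally, we prove that $\rr(S)=\log_4m+O(1)$ for the ordinary semigroup of multiplicity $m$.
\end{abstract}

\maketitle

\section{Introduction}

Probabilistic combinatorics has often located the optimal value of a discrete optimization problem far beyond the range of exact methods. A classical case is the work of Grimmett and McDiarmid \cite{GM}: almost every graph on $n$ vertices has chromatic number of order $n/\log n$, and a greedy algorithm comes within a factor $2+o(1)$ of it. For covering problems, a similar role is played by R\"odl's semirandom method \cite{Rodl} and its extensions \cite{ABKV,FGKMT}. Here we bring these ideas, and some additive combinatorics, to a covering problem from commutative algebra.

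Let $\Z_+$ denote the nonnegative integers. A numerical semigroup is an additive submonoid $S$ of $\Z_+$ with finite complement. The size $g$ of the complement is its genus, the largest integer $F$ outside $S$ is its Frobenius number, and the least positive element $m$ of $S$ is its multiplicity. It is irreducible when it is not the intersection of two strictly larger numerical semigroups. Every $S$ is a finite intersection of irreducible ones (see \cite{RG}), and we write $\rr(S)$ for the least number of components that is needed.

The question of how large $\rr(S)$ is goes back to Rosales and Branco \cite{RB}, who bounded it from both sides in terms of the pseudo-Frobenius numbers. Blanco and Rosales \cite{BR} introduced the variant in which all the components have multiplicity $m$. Blanco and Puerto \cite{BP} treated that variant by integer programming and set covering. They proposed algorithms that are polynomial for fixed $m$, among them a heuristic whose quality was assessed on random instances. Little has been known about the size of the optimum itself. Whether $\rr(S)$ is bounded was asked in \cite{DGR}, and answered only recently by Bogart and Seyed Fakhari \cite{BS}. They found a family with $\rr(S)$ close to $\sqrt F$, and showed that $\rr$ is also unbounded on the ordinary semigroups $H_m=\{0,m,m+1,\dots\}$. Garc\'ia-S\'anchez and O'Neill \cite{GO} then proved $\rr(H_m)\le\log_2m+O(1)$, and observed that their decompositions are not always the shortest.

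In this paper we determine the order of $\rr(S)$ for almost all numerical semigroups. Our main result, Theorem \ref{theo:main}, implies that the proportion of semigroups of genus $g$ with
\[
0.266\,\frac{g}{\log g}\ \le\ \rr(S)\ \le\ 0.405\,\frac{g}{\log g}
\]
tends to $1$. The upper bound of \cite{RB} is almost always of order $g$, and so is the optimum when the multiplicity of the components is prescribed. The logarithmic factor is gained by covering the gaps of $S$ with arithmetic progressions that hardly overlap. The proof gives a randomized algorithm, polynomial in $g$ with no restriction on $m$, that almost always uses at most $1.52\,\rr(S)$ components. We also obtain the exact asymptotic constant for the linear relaxation, although not for $\rr(S)$ itself.

Two further results show how far $\rr(S)$ can be from its typical size. For all numerical semigroups,
\[
\rr(S)\le\Big(\frac13+o(1)\Big)g\qquad\text{and}\qquad \rr(S)\le\Big(\frac14+o(1)\Big)F,
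\]
and both constants are best possible (Theorem \ref{theo:max}). For the family studied in \cite{BS,GO} we prove $\log_4m<\rr(H_m)\le\lceil\log_4m\rceil+2$ (Theorem \ref{theo:ord}).

Section \ref{sec:pre} collects the known results that we use. Section \ref{sec:cov} describes the covering problem. In Section \ref{sec:bal} we identify a typical semigroup with a random subset of an interval and derive the lower bound. Section \ref{sec:alg} contains the algorithm, its analysis and the main theorem. The largest values of $\rr(S)$ are found in Section \ref{sec:max}, and the ordinary semigroups are treated in Section \ref{sec:ord}.

\section{Preliminaries}\label{sec:pre}

Throughout, $S\ne\Z_+$ is a numerical semigroup with genus $g$, Frobenius number $F=\F(S)$ and multiplicity $m$. The elements of $\Z_+\setminus S$ are its \emph{gaps}. Recall that $g\le F<2g$. We write $\langle B\rangle$ for the monoid generated by $B$, $\#X$ for the cardinality of $X$, and $x_+=\max\{x,0\}$. Intervals are sets of integers, and $\log$ is the natural logarithm.

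Irreducible semigroups are symmetric or pseudo-symmetric, which gives the following property.

\begin{prop}[\cite{RG}]\label{prop:sym}
If $T$ is irreducible and $a\neq\F(T)/2$ is a gap of $T$, then $\F(T)-a\in T$.
\end{prop}

A property holds for \emph{almost every} numerical semigroup of genus $g$ if the proportion of those that satisfy it tends to $1$ as $g\to\infty$, and likewise for Frobenius number $F$. Put
\[
\varphi=\frac{1+\sqrt5}{2},\qquad \gamma=\frac{5+\sqrt5}{10},\qquad\text{so that}\qquad \frac{1-\gamma}{\gamma}=\varphi^{-2}.
\]
In the next statement, (1) is due to Kaplan and Ye \cite[Proposition 16]{KY}, (2) to Singhal (see \cite[Proposition 3]{KS}), and (3) to Backelin \cite{Ba}.

\begin{theo}\label{theo:known}
Let $\eps>0$.
\begin{enumerate}
\item Almost every numerical semigroup of genus $g$ has $|m-\gamma g|<\eps g$.
\item There is $M$ such that, for every $g$, the proportion of semigroups of genus $g$ with $|F-2m|>M$ is less than $\eps$.
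\item There is $M$ such that, for every $F$, the proportion of semigroups with Frobenius number $F$ that have $|F-2m|>M$ is less than $\eps$.
\end{enumerate}
\end{theo}

In the last two sections we also need two results on arithmetic progressions.

\begin{theo}[Szemer\'edi \cite{Sz}]\label{theo:sz}
Given $\delta>0$ and $k$, if $n$ is large enough then every subset of $[1,n]$ with at least $\delta n$ elements contains a nonconstant arithmetic progression with $k$ terms.
\end{theo}

\begin{theo}[Crittenden and Vanden Eynden \cite{CV}]\label{theo:cv}
If the union of at most $k$ residue classes contains $2^k$ consecutive integers, then it is $\Z$.
\end{theo}

\section{Coverable sets and isolated gaps}\label{sec:cov}

As in \cite{BP}, we view a decomposition as a solution of a set covering problem. With one variable $z_T$ for each irreducible $T\supseteq S$, the number $\rr(S)$ is the optimal value of
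\begin{equation}\tag{$\mathrm{SC}(S)$}
\min\ \sum_Tz_T\qquad\text{s.t.}\qquad \sum_{T:\,a\notin T}z_T\ge1\ \text{ for every gap $a$ of $S$},\qquad z_T\in\{0,1\}.
\end{equation}
We denote by $\rr^*(S)\le \rr(S)$ the optimal value of the linear relaxation, in which only $z_T\ge0$ is required.

A gap $a$ is \emph{special} if $S\cup\{a\}$ is a semigroup. It suffices to cover the special gaps, because for any numerical semigroup $S'\supsetneq S$ the largest element of $S'\setminus S$ is special. A special gap $a$ has $a+m\in S$, so the special gaps are pairwise incongruent modulo $m$.

\begin{defi}[Coverable sets]
A set of gaps of $S$ is \emph{coverable} if it is disjoint from some irreducible $T\supseteq S$.
\end{defi}

Thus, $\rr(S)$ is the least number of coverable sets whose union contains all the gaps, or equivalently all the special gaps. All our components come from the following standard construction (compare \cite{RB}).

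\begin{lem}\label{lem:cov}
Let $h$ be a gap of $S$ and let $B\subseteq\Z_+$ satisfy $h\notin S+\langle B\rangle$. Then $(h-\langle B\rangle)\cap\Z_+$ is coverable. In particular, every single gap is coverable.
\end{lem}

\begin{proof}
Let $T$ be maximal among the numerical semigroups that contain $S\cup B$ but not $h$. Every strictly larger numerical semigroup contains $h$, so $T$ is irreducible. If $u\in\langle B\rangle$, then $u\in T$, and hence $h-u\notin T$.
\end{proof}

Such a $T$ can be computed in time polynomial in $F$. Start from $S+\langle B\rangle$, go through the gaps of $S$, and adjoin each one as a generator if this does not generate $h$.

The next notion restates the sets $\xi(a)$ of Rosales and Branco, and the lemma that follows is the argument behind their lower bound \cite{RB}.

\begin{defi}[Steps and isolated gaps]
An integer $b\ge1$ is a \emph{step} at the gap $a$ if none of
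\[
a+b,\quad a,\quad a-b,\quad a-2b,\quad\dots
\]
belongs to $S$. A gap $a$ is \emph{isolated} if $a>F/2$ and there is no step at $a$.
\end{defi}

Note that a step at $a$ is at most $F-a$.

\begin{lem}\label{lem:iso}
The number of isolated gaps of $S$ is at most $\rr^*(S)$.
\end{lem}

\begin{proof}
Let $T\supseteq S$ be irreducible and let $a\notin T$ be isolated. Then $a\le\F(T)\le F<2a$, so $b=\F(T)-a\in T$ by Proposition \ref{prop:sym}. Hence $\F(T)-jb\notin T$ for all $j\ge0$. Since there is no step at $a$, we have $b=0$. Therefore each variable $z_T$ appears in the constraint of at most one isolated gap, and the result follows by adding these constraints.
\end{proof}

\begin{ex}\label{ex:extremal}
Let $t\ge2$, $m\ge2t-1$ and
\[
S=\{0\}\cup[m,m+t-2]\cup[m+2t-1,\infty).
\]
This is a numerical semigroup with $g=m+t-1$ and $F=m+2t-2$. If $a$ is one of its $t$ largest gaps and $1\le b\le F-a\le t-1$, then the sequence $a,a-b,\dots$ meets $[m,m+t-2]$. These $t$ gaps are therefore isolated, and $\rr(S)\ge t$.
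\end{ex}

\section{Balanced numerical semigroups}\label{sec:bal}

We now describe a family that contains almost all numerical semigroups and in which most of the gaps above $m$ can be chosen freely. The description is a coarse form of that of Zhao \cite{Zh}. Given $m$, set
\[
K=\lfloor\log m\rfloor,\qquad J=[m+K+1,\,2m-K-1],\qquad n=\#J=m-2K-1 .
\]
In this section and the next, $m$ is sufficiently large.

\begin{defi}[Balanced semigroups and cells]
The semigroup $S$ is \emph{balanced} if $|F-2m|\le K$. Two balanced semigroups are in the same \emph{cell} if they have the same multiplicity, the same elements outside $J$ and the same number $t$ of gaps in $J$. The \emph{density} of the cell is $p=t/n$.
\end{defi}

\begin{lem}\label{lem:free}
If $S$ is balanced and $Y\subseteq J$, then $(S\setminus J)\cup Y$ is a numerical semigroup with the same multiplicity and Frobenius number as $S$.
\end{lem}

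\begin{proof}
The interval $J$ lies strictly between $m$ and $F$. Consider a sum of two nonzero elements of the new set. If one summand is in $J$, the sum exceeds $2m+K\ge F$. Otherwise the sum belongs to $S$ and is at least $2m$, so it is in $S\setminus J$.
\end{proof}

Until Theorem \ref{theo:main}, $S$ is chosen uniformly from a cell with $1/4\le p\le3/4$, and $\eps\in(0,1/2)$ is fixed. Asymptotic notation refers to $m\to\infty$. It may depend on $\eps$ but is uniform over the cells.

By Lemma \ref{lem:free}, $A=J\setminus S$ is a uniformly random $t$-subset of $J$. For $X\subseteq J$ we have $\PP(X\subseteq A)=\prod_{0\le j<\#X}\frac{t-j}{n-j}$, and hence
\begin{equation}\label{eq:hyp}
\PP(X\subseteq A)\le p^{\#X},\qquad
\PP(X\subseteq A)=p^{\#X}\Big(1+O\Big(\frac{\log^4n}{n}\Big)\Big)\quad\text{if }\#X\le\log^2n.
\end{equation}

\begin{prop}\label{prop:lower}
With probability $1-o(1)$, \ $\rr^*(S)\ge(1-2\eps)\log(1/p)\,\dfrac{t}{\log n}$.
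\end{prop}

\begin{proof}
Let $W$ consist of the $x=\lfloor(1-\eps)n\log(1/p)/\log n\rfloor$ largest elements of $J$. All of them exceed $F/2$. If $a\in W$ and $1\le b\le F-a$, then $b\le x+2K$. The number of terms of $a,a-b,\dots$ that lie in $J$ is therefore at least
\[
\frac{n-x}{x+2K}\ \ge\ (1+\eps)\frac{\log n}{\log(1/p)} .
\]
By \eqref{eq:hyp}, they are all gaps with probability at most $n^{-1-\eps}$. There are at most $n^2$ pairs $(a,b)$, so the expected number of gaps in $W$ that are not isolated is at most $n^{1-\eps}$. By Markov's inequality, their number is $o(x)$ with probability $1-o(1)$.

The hypergeometric variable $\#(A\cap W)$ has mean $px$ and variance at most $x$. Hence, with probability $1-o(1)$, there are $(1-o(1))px$ isolated gaps in $W$, and Lemma \ref{lem:iso} applies.
\end{proof}

For the upper bound, only the upper half of $J$ matters. Put
\[
V=\{a\in J:\ a\ge(F+m)/2\}.
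\]
Both $V$ and $J\setminus V$ are intervals with $n/2+O(\log n)$ elements.

\begin{lem}\label{lem:easy}
The gaps of $S$ outside $V$ form a union of $O(\log n)$ coverable sets.
\end{lem}

\begin{proof}
For $2^j<m$, the set $\{a\in[1,m-1]:a\equiv2^j \pmod{2^{j+1}}\}$ is coverable: apply Lemma \ref{lem:cov} to its largest element, with $B=\{2^{j+1}\}$. This deals with the gaps below $m$. The $O(K)$ gaps above $m$ and outside $J$ are covered one by one.

For $a\in A\setminus V$, the number $b=F-a$ satisfies $F/5<(F-m)/2<b<F/2$. The cases $b=F/3$ and $b=F/4$ are covered one by one. For $j=2,3,4$, let $B_j$ be the set of those $b$ with $F/(j+1)<b<F/j$. A sum of at most $j$ elements of $B_j$ is less than $F$, and a longer sum is greater than $F$. So if $u$ is a sum of two or more elements of $B_j$, then $F-u$ is nonzero and less than $m$, and is not in $S$. Also $F-b\notin S$ for $b\in B_j$. Thus $F\notin S+\langle B_j\rangle$, and $F-B_j$ is coverable.
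\end{proof}

\section{Decomposing almost every numerical semigroup}\label{sec:alg}

It remains to cover $A\cap V$. We use arithmetic progressions that run through the whole of $J$ and consist of gaps. They are chosen in rounds, from a shrinking set $U_i\subseteq A$, so that few gaps of $V$ are covered twice. As $U_i$ becomes sparser, we pass to shorter progressions. This is an instance of the semirandom method \cite{Rodl}, with edges of growing size as in \cite{ABKV}. The idea of weighting each edge by the inverse of its probability of survival, and of tracking that probability for all small sets, is taken from \cite{FGKMT}.

Let $R=\lceil2\eps^{-1}\log\log n\rceil$. For $0\le i\le R$ and $X\subseteq J$, define
\[
q_i=p\exp(-\eps i),\qquad \pi_i(X)=q_i^{\#(X\cap V)}p^{\#(X\setminus V)},\qquad
D_i=\frac{n\,(\log(1/p)+\eps i/2)}{(1-\eps)\log n}.
\]
The \emph{moduli} of round $i$ are the integers $d$ with $D_i<d\le(1+\eps)D_i$, and $N_i$ is their number. Note that $n/D_i=O(\log n)$, $D_i=o(n)$ and $N_i=n^{1-o(1)}$. The set $E=(S\cap[0,F])\setminus J$ depends only on the cell, and has $O(\log n)$ elements.

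\begin{defi}[Blocks]
A \emph{block} of round $i$ is a set $e=J\cap(c+d\Z)$, where $d$ is a modulus of round $i$ and the class $c+d\Z$ is disjoint from $E$.
\end{defi}

A block has at least two elements, so it determines its modulus and its class. A block $e\subseteq A$ is coverable, by Lemma \ref{lem:cov} with $h=\max e$ and $B=\{d\}$.

\begin{lem}\label{lem:blocks}
Uniformly in $i$, the blocks of round $i$ have the following properties.
\begin{enumerate}
\item Each block has $O(\log n)$ elements, and two distinct points lie in $O(\log n)$ common blocks.
\item Each point of $J$ lies in at most $N_i$ and at least $N_i-O(\log^2n)$ blocks.
\item Each block $e$ satisfies $N_i\,\pi_i(e)\ge n^{\eps-o(1)}$.
\end{enumerate}
\end{lem}

\begin{proof}
A block has at most $n/D_i+1$ elements. An integer in $[1,3n]$ has at most $3n/D_i=O(\log n)$ divisors greater than $D_i$. This proves (1). For each modulus $d$, the class of $v\in J$ gives a block unless $d$ divides $|v-s|\in[1,3n]$ for some $s\in E$. This proves (2). Finally, both $\#(e\cap V)$ and $\#(e\setminus V)$ equal $n/(2d)+O(1)$, so
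\[
\log\frac1{\pi_i(e)}=\frac nd\Big(\log\frac1p+\frac{\eps i}2\Big)+O(\log\log n)\le(1-\eps)\log n+O(\log\log n),
\]
which proves (3).
\end{proof}

In the procedure below, an exponential variable of rate $0$ equals $\infty$, and $\eps/0=\infty$.

\begin{algo}[Decomposition of a balanced numerical semigroup]\label{alg}
$ $

\noindent\textbf{Input:} a balanced numerical semigroup $S$.
\begin{enumerate}
\item Select the coverable sets of Lemma \ref{lem:easy}, and put $U_0=A$.
\item For $i=0,\dots,R-1$, do the following with the blocks $e$ of round $i$.
\begin{enumerate}
\item Put $\lambda_e=\eps q_i/(N_i\pi_i(e))$ if $e\subseteq U_i$, and $\lambda_e=0$ otherwise. For $v\in V$, put
\[
\Lambda_v=\sum_{e\ni v}\lambda_e,\qquad \tau_v=\min\{1,\eps/\Lambda_v\}.
\]
\item Draw independent exponential variables $\omega_e$ of rate $\lambda_e$ and, for $v\in U_i\cap V$, $\omega_v$ of rate $(\eps-\Lambda_v)_+$.
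\item Select each block $e$ with $\omega_e\le1$ and each singleton $\{v\}$ with $\omega_v\le1$.
\item Obtain $U_{i+1}$ from $U_i$ by removing each $v\in U_i\cap V$ such that $\omega_v\le1$, or $\omega_e\le\tau_v$ for some $e\ni v$.
\end{enumerate}
\item Select $\{v\}$ for each $v\in U_R\cap V$.
\end{enumerate}
\textbf{Output:} for each selected set, the irreducible semigroup given by Lemma \ref{lem:cov}.
\end{algo}

Every selected block is contained in $A$, and every removed point lies in a selected set. Hence the output is always a decomposition of $S$. The thresholds are chosen so that
\begin{equation}\label{eq:equal}
(\eps-\Lambda_v)_++\tau_v\Lambda_v=\eps .
\end{equation}
Each point of $U_i\cap V$ thus survives a round with probability exactly $\exp(-\eps)$, which keeps irregularities from growing between rounds. From now on $\eta=n^{-\eps/2}$.

\begin{lem}\label{lem:survive}
If $0\le i\le R$, $X\subseteq J$ and $\#X\le\log^2n$, then $\PP(X\subseteq U_i)=(1+O(\eta))\,\pi_i(X)$.
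\end{lem}

\begin{proof}
Condition on a value of $U_i$ that contains $X$, with $i<R$, and let $Y=X\cap V$. The probability that $X\subseteq U_{i+1}$ is $\exp(-\sigma)$, where
\[
\sigma=\sum_{v\in Y}(\eps-\Lambda_v)_++\sum_{e:\,e\cap Y\neq\emptyset}\lambda_e\max_{v\in e\cap Y}\tau_v .
\]
If each maximum is replaced by a sum, this becomes $\eps\,\#Y$ by \eqref{eq:equal}. Since $\tau_v\le1$,
\[
0\le\eps\,\#Y-\sigma\le\sum_{\substack{u,v\in Y\\u<v}}\ \sum_{e\ni u,v}\lambda_e\le n^{-\eps+o(1)},
\]
by parts (1) and (3) of Lemma \ref{lem:blocks}. So each round multiplies $\PP(X\subseteq U_i)$ by $\exp(-\eps\,\#Y)$, up to a relative error of at most $n^{-\eps+o(1)}$. There are $O(\log\log n)$ rounds, and the case $i=0$ is \eqref{eq:hyp}.
\end{proof}

\begin{prop}\label{prop:upper}
There is an absolute constant $C$ such that, with probability $1-o(1)$, Algorithm \ref{alg} selects at most
\[
\Big(\log\frac1p+\frac12+C\eps\Big)\frac t{\log n}
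\]
sets, and $\rr^*(S)\le(\log(1/p)+C\eps)\,t/\log n$.
\end{prop}

\begin{proof}
Fix a round $i$. By Lemma \ref{lem:survive}, any two of its blocks $e,e'$ satisfy
\begin{equation}\label{eq:moments}
\EE\lambda_e=(1+O(\eta))\frac{\eps q_i}{N_i},\qquad
\EE[\lambda_e\lambda_{e'}]=(1+O(\eta))\frac{\eps^2q_i^2}{N_i^2\,\pi_i(e\cap e')}.
\end{equation}

\emph{Singletons.} Let $v\in V$. By Lemma \ref{lem:blocks}(2), $\EE\Lambda_v=\eps q_i+O(\eta)$. In $\EE\Lambda_v^2$, the pairs with $e\cap e'=\{v\}$ contribute at most $\eps^2q_i+O(\eta)$. By Lemma \ref{lem:blocks}(1) there are $O(N_i\log^2n)$ other pairs of blocks through $v$, including those with $e=e'$. Each of them contributes at most $n^{-\eps+o(1)}/N_i$, by Lemma \ref{lem:blocks}(3) and $\pi_i(e\cap e')\ge\pi_i(e)$. Hence $\EE\Lambda_v^2\le\eps^2q_i+O(\eta)$. Since $\Lambda_v=0$ when $v\notin U_i$,
\[
\EE\big[\mathbf 1_{v\in U_i}(\Lambda_v-\eps)^2\big]=\EE\Lambda_v^2-2\eps\,\EE\Lambda_v+\eps^2\,\PP(v\in U_i)=O(\eta).
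\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:single}
\EE\sum_{v\in U_i\cap V}(\eps-\Lambda_v)_+=O(n\sqrt\eta).
\end{equation}
This bounds the expected number of singletons selected in round $i$. The expected number selected in step (3) is $O(nq_R)=O(n/\log^2n)$. By Markov's inequality, the total number of singletons is $o(n/\log n)$ with probability $1-o(1)$.

\emph{Blocks.} Let $L_i=\sum_e\lambda_e$ and $\mu_i=\sum_e\eps q_i/N_i$, the sums being over all the blocks of round $i$. There are at most $(1+\eps)D_iN_i$ of them, so
\[
\mu_i\le\eps(1+\eps)q_iD_i\le n .
\]
By \eqref{eq:moments}, $\EE L_i=(1+O(\eta))\mu_i$, and the disjoint pairs of blocks contribute at most $(1+O(\eta))\mu_i^2$ to $\EE L_i^2$. A block meets $O(n\log n)$ blocks, and always $\lambda_e\le n^{-\eps+o(1)}$. So the intersecting pairs contribute at most $n^{1-\eps+o(1)}\,\EE L_i=O(\eta n^2)$. It follows that $\EE(L_i-\mu_i)^2=O(\eta n^2)$, and
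\begin{equation}\label{eq:load}
\EE|L_i-\mu_i|=O(n\sqrt\eta).
\end{equation}
Given $U_i$, the number $Z_i$ of blocks selected in round $i$ is a sum of independent indicators, with mean and variance at most $L_i$. Therefore
\[
\EE(Z_i-\mu_i)_+\le\EE\sqrt{L_i}+\EE|L_i-\mu_i|=O(n\sqrt\eta).
\]
By Markov's inequality, $\sum_iZ_i\le\sum_i\mu_i+o(n/\log n)$ with probability $1-o(1)$. Moreover,
\[
\sum_i\mu_i\le\frac{1+\eps}{1-\eps}\cdot\frac t{\log n}\sum_{i\ge0}\eps\exp(-\eps i)\Big(\log\frac1p+\frac{\eps i}2\Big).
\]
We have $\sum_{i\ge0}\eps\exp(-\eps i)\le1+\eps$ and $\sum_{i\ge0}\eps^2i\exp(-\eps i)\le1$. Step (1) selects only $O(\log n)$ sets, so the first assertion follows.

\emph{The linear relaxation.} Use round $0$ only. Give weight $\lambda_e/\eps$ to each block, weight $(1-\Lambda_v/\eps)_+$ to each singleton in $A\cap V$, and weight $1$ to each set of Lemma \ref{lem:easy}. Every gap receives total weight at least $1$. By \eqref{eq:single} and \eqref{eq:load}, with probability $1-o(1)$ the weights add up to at most $(1+\eps)pD_0+o(n/\log n)$. This proves the second assertion.
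\end{proof}

We can now state the main result. For the algorithm, ``almost every'' refers to the joint choice of $S$ and of the random variables that it draws.

\begin{theo}\label{theo:main}
Let
\[
c_1=\frac{5-\sqrt5}{5}\log\varphi=0.266007\ldots,\qquad c_2=c_1+\frac{5-\sqrt5}{20}=0.40420\ldots
\]
For each $\delta>0$, almost every numerical semigroup $S$ of genus $g$ satisfies
\[
(c_1-\delta)\frac g{\log g}\le \rr^*(S)\le(c_1+\delta)\frac g{\log g},\qquad
(c_1-\delta)\frac g{\log g}\le \rr(S)\le(c_2+\delta)\frac g{\log g}.
\]
For a small enough fixed $\eps$, Algorithm \ref{alg} decomposes almost every $S$ of genus $g$ into at most $1.52\,\rr(S)$ irreducible numerical semigroups.

The same statements hold for semigroups with Frobenius number $F$, with $g$, $c_1$, $c_2$ and $1.52$ replaced by $F$, $\frac14\log2$, $\frac14\log2+\frac18$ and $1.73$.
\end{theo}

\begin{proof}
Choose $S$ uniformly with the given genus or Frobenius number. By Theorem \ref{theo:known}, $m\to\infty$ in probability and $S$ is balanced with probability $1-o(1)$. The genus and the Frobenius number are constant on each cell, so $S$ is uniformly distributed once its cell is given.

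For genus $g$ we have $t=g-m+O(\log m)$. By Theorem \ref{theo:known}(1), $t/g\to1-\gamma$, $n/g\to\gamma$ and $p\to\varphi^{-2}$ in probability. For Frobenius number $F$, Lemma \ref{lem:free} shows that, given $m$ and $S\setminus J$, the set $A$ is uniform among all the subsets of $J$. So $t/F\to1/4$, $n/F\to1/2$ and $p\to1/2$ in probability.

Both limits of $p$ lie strictly between $1/4$ and $3/4$. The bounds now follow from Propositions \ref{prop:lower} and \ref{prop:upper} with $\eps$ small. The ratios of the two constants are $1+1/(4\log\varphi)<1.52$ and $1+1/(2\log2)<1.73$.
\end{proof}

\begin{rem}[Computational complexity]
Algorithm \ref{alg} has $O(\log\log n)$ rounds, each with $O(n^2)$ blocks. Its random choices amount to $O(n^3)$ comparisons of uniform variables with explicit probabilities. Making them with precision $n^{-4}$ changes the distribution of the output by $o(1)$ in total variation. Each component is built as explained after Lemma \ref{lem:cov}. Hence the running time is polynomial in $g$, that is, in the length of the list of gaps.
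\end{rem}

A semigroup of multiplicity $m$ is \emph{$m$-irreducible} if it is not the intersection of two strictly larger ones of multiplicity $m$. Let $\rr_m(S)$ be the least size of a decomposition into $m$-irreducible semigroups, which is the quantity studied in \cite{BP,BR}. Prescribing the multiplicity typically costs a factor of order $\log g$.

\begin{cor}
Almost every numerical semigroup of genus $g$ has $\rr_m(S)=(1-\gamma+o(1))g$. Consequently, $\rr_m(S)/\rr(S)$ is almost always of order $\log g$.
\end{cor}

\begin{proof}
Let $S$ be balanced. It has $t+O(\log m)$ gaps above $m$, and one component for each of them is enough. Conversely, an $m$-irreducible $T\supseteq S$ either has at most one gap above $m$ or is irreducible \cite{BR}. In the second case, if $a\in J\setminus T$, then $\F(T)-a$ belongs to $T$ by Proposition \ref{prop:sym} and is less than $m$, so $a=\F(T)$. Each component thus omits at most one point of $J$, and $\rr_m(S)\ge t$. Finally, $t/g\to1-\gamma$ in probability.
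\end{proof}

\section{The largest minimal decompositions}\label{sec:max}

We return to arbitrary numerical semigroups and show that Example \ref{ex:extremal} is asymptotically the worst case. Gaps with many steps turn out to be cheap to cover, while a gap with few steps forces many integers to lie in $S$. Fix $\eps\in(0,1)$.

\begin{defi}[Rich and poor gaps]
A gap is \emph{rich} if there are at least $2\eps F$ steps at it, and \emph{poor} otherwise.
\end{defi}

\begin{lem}\label{lem:rich}
If $F$ is large enough in terms of $\eps$, the rich gaps form a union of at most $2\eps F$ coverable sets.
\end{lem}

\begin{proof}
Let $N=\lceil1/\eps\rceil$. It is enough to show that any set $X$ of at least $\eps F$ rich gaps has a coverable subset with $N+1$ elements. Indeed, such subsets can be removed at most $\eps F$ times, and the fewer than $\eps F$ gaps that remain are covered one by one.

Each $a\in X$ has at least $\eps F$ steps $b>\eps F$, and for each of them $a+b\in[1,F]$. Hence there are a gap $h$ and a set $B_0\subseteq[1,F]$, with $\#B_0\ge\eps^2F$, such that every $b\in B_0$ satisfies
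\[
b>\eps F,\qquad h-b\in X,\qquad h-jb\notin S\ \text{ for all }j\ge0.
\]
By Theorem \ref{theo:sz}, $B_0$ contains a progression $\{b_0+id:0\le i\le N\cdot N!\}$ with $d\ge1$. Let
\[
B=\{b_0+i\,N!\,d:\ 0\le i\le N\}.
\]
Let $u$ be a sum of $j\ge1$ elements of $B$, with repetitions allowed. If $j\le N$, then $j$ divides $N!$, so $u/j$ is a term of the longer progression. Thus $u/j\in B_0$ and $h-u\notin S$. If $j>N$, then $u>F\ge h$. Therefore $h\notin S+\langle B\rangle$, and $h-B\subseteq X$ is coverable.
\end{proof}

\begin{lem}\label{lem:poor}
Suppose that the set $I$ of poor special gaps is not empty. Let $a=\min I$ and $\Delta=2\eps F+2\sqrt F+1$. Then:
\begin{enumerate}
\item $\#I\le(a-m)_++\Delta$;
\item $\#I\le\frac12\max\{m,\,a-m\}+\Delta$.
\end{enumerate}
\end{lem}

\begin{proof}
Call $b\ge1$ \emph{exceptional} if it is a step at $a$ or a divisor of $a$. There are at most $\Delta-1$ such numbers. If $b$ is not exceptional, then either $a+b\in S$, or $a-jb$ is a nonzero element of $S$ for some $j\ge1$. In the latter case $a-jb\ge m$.

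If $b>a-m$ is not exceptional, it follows that $a+b\in S$. So at most $(a-m)_++\Delta-1$ gaps exceed $a$, which proves (1).

For (2), let $\beta=\frac12\max\{m,a-m\}$ and $w=\min\{m-1,F-a\}$. Let $Q\subseteq[0,w]$ be the set of remainders modulo $m$ of the numbers $a'-a$, with $a'\in I$. Since special gaps are incongruent modulo $m$, we have $\#Q=\#I$. If $c\in Q$, then $a+c+km$ is a gap for some $k\ge0$, so neither $a+c$ nor $a+c-m$ is in $S$.

We may assume that $w>\beta$, since $\#Q\le w+1$. Let $b$ be nonexceptional with $\beta<b\le w$. As $a-2b<m$, either $a+b\in S$ or $a-b\in S$. In the first case $b\notin Q$, and in the second $m-b\notin Q$. Since $m/2<b\le w$, the pairs $\{b,m-b\}$ are pairwise disjoint subsets of $[0,w]$. There are at least $w-\beta-(\Delta-1)$ such values of $b$, and so
\[
\#Q\le(w+1)-(w-\beta-\Delta+1)=\beta+\Delta.\qedhere
\]
\end{proof}

\begin{theo}\label{theo:max}
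The maximum of $\rr(S)$ over the numerical semigroups of genus $g$ is $(\frac13+o(1))g$. The maximum over those with Frobenius number $F$ is $(\frac14+o(1))F$.
\end{theo}

\begin{proof}
For the lower bounds, use Example \ref{ex:extremal} with $t=\lceil g/3\rceil$ and $m=g-t+1$, or with $t=\lceil F/4\rceil$ and $m=F-2t+2$.

For the upper bounds, let $F$ be so large that Lemma \ref{lem:rich} applies and $\Delta\le3\eps F$. Then $\rr(S)\le\#I+2\eps F$. We may assume that $I\neq\emptyset$, and we let $a=\min I$.

First, $\#I\le F/4+\Delta$. This is clear if $a\ge3F/4$. It is also clear if $m\le F/4$, because $\#I\le m$. Otherwise $a<3F/4$ and $m>F/4$. If $m\ge F/2$, then $a-m<F/4$, and we apply Lemma \ref{lem:poor}(1). If $m<F/2$, then $\max\{m,a-m\}<F/2$, and we apply Lemma \ref{lem:poor}(2).

Second, $\#I\le g/3+\Delta$. If $a<m$, this follows from Lemma \ref{lem:poor}(1). If $a>2m$, the numbers $a'$, $a'-m$ and $a'-2m$, for $a'\in I$, are distinct gaps, so $3\,\#I\le g$. If $m<a<2m$, then $\#I\le g-m+1$, while $2\,\#I\le m+2\Delta$ by Lemma \ref{lem:poor}(2). Adding these gives $3\,\#I\le g+1+2\Delta\le g+3\Delta$.

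Thus $\rr(S)\le\min\{g/3,F/4\}+5\eps F$. Since $g\le F<2g$ and $\eps$ is arbitrary, the theorem follows.
\end{proof}

\section{Minimally decomposing the ordinary numerical semigroups}\label{sec:ord}

The decomposition of $H_m$ in \cite{GO} sorts the gaps by their $2$-adic valuation and uses one component for each value. We show that the larger half of the valuations can be handled by two components, and that this is optimal up to an additive constant. One of our components follows the pattern of $\langle7,15,23,31,39,47\rangle$, which appears in the decomposition of $H_{56}$ given in \cite[Remark 4.4]{GO}.

\begin{theo}\label{theo:ord}
For every $m\ge2$,
\[
\log_4m<\rr(H_m)\le\lceil\log_4m\rceil+2 .
\]
\end{theo}

\begin{proof}
Let $j=\lceil\log_4m\rceil$ and $q=2^j$, so that $m\le q^2$. As in the proof of Lemma \ref{lem:easy}, the gaps not divisible by $q$ form a union of at most $j$ coverable sets. Let $h$ be the largest odd integer below $m$, and let
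\[
B=\{b:\ b\equiv h\pmod q,\ \ h/(q+1)<b<h\}.
\]
If $h$ were a sum of $s$ elements of $B$, then $s\equiv1\pmod q$, because $h$ is odd. Both $s=1$ and $s\ge q+1$ are excluded by the size of the elements of $B$. As $h<m$, it follows that $h\notin H_m+\langle B\rangle$, and $h-B$ is coverable.

The multiples of $q$ that are still uncovered lie between $h-h/(q+1)$ and $m-1$. If $h=m-1$, then $h/(q+1)\le q-1$, and if $h=m-2$, then $h/(q+1)<q-1$. In both cases they lie in $[m-q,m-1]$, so there is at most one. This proves the upper bound.

For the lower bound, let $H_m=T_1\cap\dots\cap T_k$ with every $T_i$ irreducible. Put $x=2^k$, and suppose that $m\ge x^2$. Let $W=[m-x,m-1]$. Since $m\ge2x$, all the elements of $W$ exceed $(m-1)/2$.

Consider an index $i$ with $W\setminus T_i\ne\emptyset$, so that $h_i=\F(T_i)\in W$. By Proposition \ref{prop:sym},
\[
B_i=h_i-(W\setminus T_i)\subseteq T_i\cap[0,x-1].
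\]
We claim that $W\setminus T_i$ lies in a residue class that does not contain $0$. If $B_i=\{0\}$, take $h_i+m\Z$. Otherwise let $d=\gcd B_i$ and $b=\max B_i$, so that $W\setminus T_i\subseteq h_i+d\Z$. The set $B_i$ generates the group $d\Z/b\Z$, whose order is at most $b$. Each element of this group is therefore represented by a sum of at most $b-1$ elements of $B_i$. Adding copies of $b$, we see that $T_i$ contains every multiple of $d$ that is at least $b(b-1)$. But $h_i\notin T_i$ and $h_i\ge x^2-x\ge b(b-1)$. Hence $d$ does not divide $h_i$, which proves the claim.

The $2^k$ consecutive integers of $W$ are then covered by at most $k$ residue classes, none of which contains $0$. This contradicts Theorem \ref{theo:cv}. Therefore $m<4^k$.
\end{proof}

\end{document}
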